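# Sharp Statistical Limits of Lifting and Splitting for Risk-Averse Distributionally Robust Multi-Item Newsvendor Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean–covariance robust CVaR newsvendor problem with $n$ items can be solved exactly by lifting, or conservatively by splitting the items into clusters. We ask how far these methods can be improved when the moments are learned from $N$ observations. Items have a common price and a common cost. First, for normal demand with known means and unit variances, we study the best worst-case factor within which the profit lost to uncertainty can be certified. This factor tends to an explicit constant $\rho\ge\sqrt{\pi/2}$ when $N\to\infty$ and $N=o(n)$, and to $1$ when $N/n\to\infty$. Random splitting attains the first limit and lifting attains the second. The lower bound allows unlimited computation and exact knowledge of all covariances within given clusters of size $o(n)$. Second, for demand in $[0,1]^n$, a critical ratio other than $1/2$, and clusters of size $k$ above a constant, the minimax regret per item in the split model has order $\eta^{-1/2}\min\{1,\sqrt{k/N}\}$, where $\eta$ is the CVaR level. The case $k=n$ is the full model. The proofs construct factor models whose samples are indistinguishable but whose robust values and orders differ.

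*Key words:* distributionally robust optimization; multi-item newsvendor; conditional value-at-risk; correlation splitting; minimax lower bound

## 1. Introduction

A retailer with thousands of products may have only a few dozen observations of their joint demand. Moment-based robust models are often recommended in this situation because they require only a mean vector and a covariance matrix. These inputs must still be estimated.

Liu, Gao, Zhang and Zheng (n.d.) give two methods for the multi-item newsvendor who maximizes worst-case conditional value-at-risk (CVaR). *Lifting* is an exact semidefinite reformulation that uses the whole covariance matrix. *Splitting* keeps only the covariances within clusters and returns a conservative bound. They motivate splitting partly by the unreliability of estimated cross-cluster correlations, and they suggest that better clustering strategies could improve it. Their guarantees, however, treat the moments as known.

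We ask whether any use of a small sample can beat splitting. The difficulty of estimating a covariance matrix does not settle this question. The retailer needs one value and one order vector, and functions of a covariance matrix can be much easier to learn than the matrix. For example, the eigenvalue distribution of a covariance matrix of bounded norm can be learned from $o(n)$ observations (Kong and Valiant 2017).

Throughout, items share a price and a cost. We call the profit lost relative to deterministic demand the *robust cost*.

Our first contribution is a lower bound for all procedures. Suppose demand is normal and the input of the split model is known exactly. Suppose also that the sample size, the cluster sizes and the number of clusters are all $o(n)$. Every valid upper confidence bound on the robust cost then fails, on some instance, to improve on splitting by a fixed percentage. On that instance, splitting overstates the cost by a factor approaching $\rho\ge\sqrt{\pi/2}$. This covers data-driven clustering, shrinkage, dimension reduction and decision rules alike.

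Our second contribution is to show that the constant is sharp. For normal demand with unit variances, random splitting certifies the factor $\rho+\varepsilon$ from a number of observations independent of $n$. Beating $\rho$ by a fixed amount takes order $n$ observations, and with that order of data, lifting certifies $1+\varepsilon$.

Our third contribution concerns orders. For bounded demand, a critical ratio other than $1/2$, and clusters above a constant size, we find the minimax regret up to a constant factor. For fixed $\eta$ and small $\varepsilon$, regret $\varepsilon$ per item in the full robust model takes $\Theta(n/\varepsilon^2)$ observations. The ordinary CVaR newsvendor needs only $O(1/\varepsilon^2)$. In this sense the moment model needs $n$ times as much data as the model it replaces.

**Structure of the paper.** Section 2 discusses earlier work. Section 3 sets up the model and gives upper bounds. Sections 4 and 5 give the lower bounds for certified values and for orders. Section 6 concludes. The proofs are in Appendix EC.1.

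## 2. Literature Review

Three lines of work bear on our results.

The first is the robust newsvendor with known moments, which begins with Scarf (1957). Hanasusanto et al. (2015) prove NP-hardness for a risk-averse multi-item model. Natarajan and Teo (2017) connect the risk-neutral model to the Boolean quadric polytope, and Padmanabhan et al. (2021) treat block covariance information. Liu et al. extend both approaches to CVaR, and theirs is the closest work to ours. The obstacle in these papers is computational, whereas ours remains when computation is free.

The second concerns learning. Levi et al. (2007), Besbes and Mouchtaki (2023), and Besbes and Rieger (2026) study data-driven newsvendors whose benchmark knows the demand distribution. Delage and Ye (2010) and Nguyen et al. (2021) give finite-sample guarantees for moment ambiguity sets. Our plug-in bound follows the latter paper in using the distance of Gelbrich (1990). Cristi et al. (2026) study the limits of decisions based on exactly known moments. We know of no earlier lower bound, growing with the number of items, on the data needed to solve the moment-robust newsvendor itself.

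The third supplies proof ideas. The constant $\sqrt{\pi/2}$ comes from the little Grothendieck inequality (see Nesterov 1998). Briët et al. (2017) prove its computational optimality by contrasting sign variables with nearly normal sums, and we use the same contrast. We also borrow moment-matching priors (Cai and Low 2011), moment matching by rare outliers (Diakonikolas et al. 2017), Lindeberg replacement (Chatterjee 2006), and second-moment calculations for spiked models (Perry et al. 2018). Our main technical step combines these tools to hide the loading distribution of linearly many factors from linearly many observations, while keeping the diagonal covariance blocks fixed.

## 3. Model Formulation and Benchmark Guarantees

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for the all-ones vector, and $\bar u$ for the average entry of $u$. A partition has $R$ clusters of sizes $n_1,\dots,n_R$, and a superscript $r$ denotes restriction to cluster $r$. A law is *standardized* if it has mean zero and variance one. The variable $G$ is standard normal with distribution function $\Phi$. Wasserstein distances are denoted by $\mathcal W_1$ and $\mathcal W_2$. Observations are independent, and procedures may be randomized.

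### 3.1. The Robust Cost

Each item has price $1$ and cost $1-\beta$, where $\beta\in(0,1)$ is the critical ratio. An order $y\in\mathbb R^n$ earns
$$\pi(y,d)=\sum_i\big(\min\{y_i,d_i\}-(1-\beta)y_i\big).$$
Fix $\eta\in(0,1]$. Let $\varphi(y)$ be the infimum of the lower-tail $\mathrm{CVaR}_\eta$ of profit over all laws on $\mathbb R^n$ with mean $\mu$ and covariance $\Sigma$. The full model is $\Pi=\max_y\varphi(y)$. The split model maximizes $\varphi^c$, which is defined in the same way but prescribes only $\mu$ and the blocks $\Sigma^r$. These are Problems (P) and (P-C) of Liu et al.

Put $u=y-\mu$, $\xi=\mu-d$ and $h(u,x)=(u+x)^+-\beta u$. On an atomless probability space, CVaR is the smallest conditional mean over events of probability $\eta$. Hence $\varphi(y)=\beta\mathbf 1^\top\mu-C(u,\Sigma)$, where
$$C(u,\Sigma)=\sup\Big\{\mathbb E\Big[\sum_i h(u_i,\xi_i)\,\Big|\,A\Big]:\ \mathbb E\xi=0,\ \mathbb E\xi\xi^\top=\Sigma,\ \mathbb P(A)=\eta\Big\}.\tag{1}$$
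The robust cost is $C(\Sigma)=\min_uC(u,\Sigma)$. Define $C^c(u,\Sigma)$ and $C^c(\Sigma)$ likewise for the split model. The optimality gap studied by Liu et al. is $C^c(\Sigma)-C(\Sigma)$.

**Lemma 1.**

*(a) $C^c(u,\Sigma)=\sum_rC(u^r,\Sigma^r)\ge C(u,\Sigma)$.*

*(b) $C(u,\Sigma)$ is nondecreasing in $\Sigma$ in the semidefinite order, and $C(\lambda u,\lambda^2\Sigma)=\lambda C(u,\Sigma)$ for $\lambda>0$.*

*(c) If centered vectors $\xi,\xi'$ on a common space have covariances $\Sigma,\Sigma'$, then*
$$|C(u,\Sigma)-C(u,\Sigma')|\le\sqrt{(n/\eta)\,\mathbb E\|\xi-\xi'\|^2}.$$

Part (a) extends Proposition 4 of Liu et al. from singletons to arbitrary clusters.

### 3.2. The Range of the Robust Cost

Let $J(q)=\Phi'(\Phi^{-1}(q))$, with $J(0)=J(1)=0$. Define
$$s=\sqrt{\beta(1-\beta)},\qquad g=\max\Big\{\sqrt{\mathbb E J(Q)^2}:\ 0\le Q\le1,\ \mathbb EQ=\beta\Big\},\qquad \rho=\frac sg .$$
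Thus $s$ is Scarf's cost per unit of standard deviation, and $g^2$ is the concave envelope of $J^2$ at $\beta$.

For a standardized law $\nu$, let $X,X_1,X_2,\dots$ be independent with law $\nu$. Put
$$H_\nu(u)=\sup\{\mathbb E\,h(u,WX):\ W\ge0\text{ independent of }X,\ \mathbb EW^2\le1\}.$$
Call $\kappa$ a *ceiling* for $\nu$ if some $u_*$ satisfies
$$\mathbb E\,h\Big(u_*,\sum_a\theta_aX_a\Big)\le\frac\kappa2\big(1+\|\theta\|^2\big)\quad\text{for every finite vector }\theta .\tag{2}$$
In a factor model with loadings drawn from $\nu$, the function $H_\nu$ will bound the cost from below, and a ceiling will bound it from above.

**Lemma 2.**

*(a) $\rho\ge\sqrt{\pi/2}$, with equality when $\beta=1/2$.*

*(b) The standardized Bernoulli$(\beta)$ law satisfies $H_{\rm Ber}\ge s$.*

*(c) The standard normal law satisfies $H_{\rm nor}\ge g$ and has ceiling $g$.*

*(d) Let $\beta\ne1/2$. The uniform law on $\{-1,1\}$ has ceiling $f=\sqrt{\min\{\beta,1-\beta\}/2}$. There are $\Delta>0$ and a half-line $\mathcal U$ such that $H_{\rm nor}\ge g+\Delta$ on $\mathcal U$ and $H_{\rm sign}\ge f+\Delta$ outside $\mathcal U$.*

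**Proposition 1.** *Let $\Sigma\succeq0$ have unit diagonal.*

*(a) $\sqrt\eta\,C(\Sigma)\ge gn$.*

*(b) If every $\Sigma^r$ is an identity matrix, then $\sqrt\eta\,C^c(\Sigma)\le sn+\sqrt{(1-\eta)Rn}$.*

*(c) For an integer $k\le n$, partition the items uniformly at random into $\lceil n/k\rceil$ clusters whose sizes differ by at most one. Then*
$$\mathbb E\big(C^c(\Sigma)-\rho\,C(\Sigma)\big)^+\le3nk^{-1/4}/\sqrt\eta .$$

### 3.3. Lifting and Splitting with Sample Moments

Let $\hat\mu$ and $\hat\Sigma$ be the mean and covariance of the empirical law of $N$ observations, and let $\hat\varphi^c$ be the resulting objective. Define
$$\mathcal R=\frac1{\sqrt\eta}\sum_{r=1}^R n_r\min\Big\{1,\sqrt{n_r/N}\Big\}.\tag{3}$$

**Proposition 2.** *Suppose demand is normal with unit variances, or is supported in $[0,1]^n$. For every fixed partition,*
$$\mathbb E\,|C^c(\hat\Sigma)-C^c(\Sigma)|\le4\mathcal R,\qquad \mathbb E\sup_y|\hat\varphi^c(y)-\varphi^c(y)|\le4\mathcal R .$$

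The full model is the case $R=1$.

## 4. Limits on Certified Performance

### 4.1. Indistinguishable Factor Models

Given a partition, let $\mathcal S$ be the set of positive definite matrices whose diagonal blocks $\Sigma^r$ are identities. Suppose demand is normal with known mean and with covariance in $\mathcal S$. The split model is then known exactly, and only the cross-cluster correlations remain to be learned.

**Proposition 3.** *Fix $\beta$, standardized laws $\nu_0,\nu_1$ and $\varepsilon>0$. For either law, a ceiling $\kappa_j$ may also be specified. There are $\gamma,K,n_0>0$ with the following property. For $n\ge n_0$ and every partition with clusters of size at most $\gamma n$, there are two priors on $\mathcal S$, indexed by $j=0,1$, such that:*

*(a) For $N\le\gamma n$, the two resulting laws of $N$ normal observations are within $\varepsilon$ in total variation.*

*(b) Every $\Sigma$ drawn from prior $j$ has its eigenvalues in $[1/K,K]$ and satisfies, for all $u$ and $\eta$,*
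$$\sqrt\eta\,C(u,\Sigma)\ge n\big(H_{\nu_j}(\sqrt\eta\,\bar u)-\varepsilon\big).$$

*(c) If $\kappa_j$ is specified, every such $\Sigma$ also satisfies $\sqrt\eta\,C(\Sigma)\le n(\kappa_j+\varepsilon)$.*

Each prior is a factor model whose number of factors is a small multiple of $n$. Its loadings are drawn from a slight perturbation of $\nu_j$. The adversary in (1) can activate one factor at a time, so the robust cost depends on the shape of the loading distribution. A normal observation mixes all the factors and conceals that shape.

### 4.2. A Small Sample Cannot Improve on Splitting

A statistic $\hat C$ is *valid at level $1-\alpha$* if $\mathbb P_\Sigma(\hat C\ge C(\Sigma))\ge1-\alpha$ for every $\Sigma\in\mathcal S$. Equivalently, $\beta\mathbf 1^\top\mu-\hat C$ is a lower confidence bound on $\Pi$.

**Theorem 1.** *For every $\beta\in(0,1)$ and $\varepsilon>0$ there are $\gamma,n_0>0$ such that the following holds for all $\eta\in(0,1]$. Let $n\ge n_0$, $N\le\gamma n$ and $\max_rn_r\le\gamma n$. For every statistic $\hat C$ of $N$ normal observations that is valid at level $1-\alpha$, some $\Sigma\in\mathcal S$ satisfies*
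$$C(\Sigma)\le\frac{(g+\varepsilon)n}{\sqrt\eta}\qquad\text{and}\qquad \mathbb P_\Sigma\Big(\hat C\ge\frac{(s-\varepsilon)n}{\sqrt\eta}\Big)\ge1-\alpha-\varepsilon .$$

Suppose $R=o(n)$, as for the logarithmic clusters proposed by Liu et al. By Proposition 1, every $\Sigma\in\mathcal S$ satisfies
$$g\ \le\ \sqrt\eta\,C(\Sigma)/n\ \le\ \sqrt\eta\,C^c(\Sigma)/n\ \le\ s+o(1).$$
This interval is available before any data are seen. On the instance in Theorem 1, the true cost is at its bottom while the certified cost stays at its top.

### 4.3. The Optimal Certification Factor

Now let the covariance be any positive definite correlation matrix. Let $\rho^*(n,N)$ be the infimum of the numbers $a$ for which some statistic of $N$ normal observations with known mean satisfies
$$\mathbb P_\Sigma\big(C(\Sigma)\le\hat C\le a\,C(\Sigma)\big)\ge2/3\quad\text{for every such }\Sigma .$$

**Theorem 2.** *Fix $\beta\in(0,1)$ and $\eta\in(0,1]$.*

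*(a) If $N\to\infty$ and $N/n\to0$, then $\rho^*(n,N)\to\rho$. Random splitting with sample moments and a vanishing safety margin per item attains this limit.*

*(b) If $N/n\to\infty$, then $\rho^*(n,N)\to1$. The full model with sample moments and a vanishing safety margin per item attains this limit.*

For example, $\log\log n$ observations and $n/\log\log n$ observations give the same limiting worst-case guarantee.

## 5. Limits on Ordering Decisions

A retailer might order well without being able to certify the value of the order. This happens when $\beta=1/2$ and $\eta=1$, where symmetry makes $y=\mu$ optimal for every covariance matrix. For every other critical ratio, good orders also require a linear sample.

**Theorem 3.** *Let $\beta\ne1/2$. There are $c,\gamma,n_0>0$, depending only on $\beta$, such that the following holds. If $n\ge n_0$, $N\le\gamma n$ and $\max_rn_r\le\gamma n$, then every order $\hat y$ computed from $N$ normal observations with known mean satisfies*
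$$\sup_{\Sigma\in\mathcal S}\mathbb E_\Sigma\big[\Pi-\varphi(\hat y)\big]\ge cn/\sqrt\eta .$$

For bounded demand we obtain the rate at every sample size. The bound restricts only the law that generates the data. The ambiguity sets remain those of Section 3.1, with the moments of that law.

**Theorem 4.** *Let $\beta\ne1/2$. There are $c,n_0>0$, depending only on $\beta$, such that for every partition with $\min_rn_r\ge n_0$, every $N\ge1$ and every $\eta\in(0,1]$,*
$$c\,\mathcal R\ \le\ \inf_{\hat y}\ \sup_F\ \mathbb E_F\Big[\max_y\varphi^c(y)-\varphi^c(\hat y)\Big]\ \le\ 8\,\mathcal R .$$
*Here $F$ ranges over laws on $[0,1]^n$, and $\mathcal R$ is defined in (3). Maximizing $\hat\varphi^c$ attains the upper bound.*

Thus, up to a constant, no estimator improves on sample moments for either method. For clusters of a common size $k\ge n_0$, a small regret $\varepsilon$ per item takes $\Theta(k/(\eta\varepsilon^2))$ observations.

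For comparison, consider maximizing CVaR under $F$ itself. One may restrict $y$ to $[0,1]^n$ and the CVaR threshold $v$ to $[-n,n]$. Standard symmetrization and contraction reduce the uniform estimation error for $\min\{\pi-v,0\}$ to that of a sum of one-parameter classes. Sample average approximation therefore has regret $O(1/(\eta\sqrt N))$ per item, with no dependence on $n$.

## 6. Conclusions

For items with a common price and cost, and normal demand with unit variances, the methods of Liu et al. attain the optimal worst-case certification factor on both sides of $N\asymp n$. Random splitting is optimal for growing samples well below that scale, and lifting is optimal well above it. Better clustering can help on particular instances, but it cannot lower the limiting factor $\rho$ with a sublinear sample.

The constant $\gamma$ in our proofs is small, and we have not determined $\rho^*$ when $N/n$ tends to a positive constant. The sharp regret rate for normal demand with $N\gg n$ also remains open, as does the optimal certification factor for unequal critical ratios.

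## References

Besbes O, Mouchtaki O (2023) How big should your data really be? Data-driven newsvendor: Learning one sample at a time. *Management Science* 69(10).

Besbes O, Rieger A (2026) Beyond expected profit: How risk aversion alters learning in the data-driven newsvendor. arXiv:2611.04310.

Briët J, Regev O, Saket R (2017) Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* 13.

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39(2).

Chatterjee S (2006) A generalization of the Lindeberg principle. *Annals of Probability* 34(6).

Cristi A, Russo M, Zhang J (2026) Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090.

Delage E, Ye Y (2010) Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research* 58(3).

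Diakonikolas I, Kane DM, Stewart A (2017) Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS*.

Gelbrich M (1990) On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten* 147.

Hanasusanto GA, Kuhn D, Wallace SW, Zymler S (2015) Distributionally robust multi-item newsvendor problems with multimodal demand distributions. *Mathematical Programming* 152.

Kong W, Valiant G (2017) Spectrum estimation from samples. *Annals of Statistics* 45(5).

Ledoux M, Talagrand M (1991) *Probability in Banach Spaces* (Springer).

Levi R, Roundy RO, Shmoys DB (2007) Provably near-optimal sampling-based policies for stochastic inventory control models. *Mathematics of Operations Research* 32(4).

Liu Y, Gao SY, Zhang L, Zheng Z (n.d.) A lifting-and-splitting framework for risk-averse distributionally robust multi-item newsvendor problems. Manuscript.

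Natarajan K, Teo CP (2017) On reduced semidefinite programs for second order moment bounds with applications. *Mathematical Programming* 161.

Nesterov Y (1998) Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software* 9.

Nguyen VA, Shafiee S, Filipović D, Kuhn D (2021) Mean-covariance robust risk measurement. arXiv:2112.09959.

Padmanabhan D, Natarajan K, Murthy K (2021) Exploiting partial correlations in distributionally robust optimization. *Mathematical Programming* 186.

Perry A, Wein AS, Bandeira AS, Moitra A (2018) Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics* 46(5).

Scarf HE (1957) *A Min-Max Solution of an Inventory Problem* (RAND Corporation).

Vershynin R (2018) *High-Dimensional Probability* (Cambridge University Press).

## EC.1. Technical Proofs

### EC.1.1. Proof of Lemma 1

(a) A feasible pair $(\xi,A)$ for the split model restricts to a feasible pair for each cluster. Conversely, take feasible pairs $(\xi^r,A_r)$. Draw one event $A$ of probability $\eta$. On $A$, draw each $\xi^r$ from its law given $A_r$, and otherwise draw it from its law given the complement of $A_r$. This preserves the cluster laws and adds their objectives. The inequality follows from inclusion of the ambiguity sets.

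(b) Adding independent centered noise to $\xi$ cannot decrease the objective, by Jensen's inequality. The scaling identity follows from homogeneity of $h$.

(c) Let $(\zeta,A)$ be feasible for $\Sigma$. Take $\zeta'$ to be a linear function of $\zeta$ plus independent centered noise, chosen so that $(\zeta,\zeta')$ has the joint covariance of $(\xi,\xi')$. The two objectives differ by at most
$$\mathbb E\big[\|\zeta-\zeta'\|_1\,\big|\,A\big]\le\sqrt{(n/\eta)\,\mathbb E\|\zeta-\zeta'\|^2}.$$
Exchanging $\Sigma$ and $\Sigma'$ gives the other direction. ∎

### EC.1.2. Proof of Lemma 2

(a) Let $\chi(q)=\frac2\pi q(1-q)-J(q)^2$. Then $\chi(0)=\chi(\frac12)=\chi'(\frac12)=0$ and
$$\chi''(q)=2\big(1-2/\pi-\Phi^{-1}(q)^2\big).$$
On $[0,\frac12]$, the function is first concave and then convex. It is nonnegative on the convex part by tangency at $\frac12$, and hence also on the concave part. By symmetry, $\chi\ge0$ on $[0,1]$. Jensen's inequality gives $g^2\le\frac2\pi s^2$. For $\beta=\frac12$, the choice $Q=\frac12$ gives equality.

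(b) We have $\mathbb E\,h(u,X)\ge\mathbb E[(u+X)1_{X>0}]-\beta u=s$.

(c) Among events of probability $q$, the upper tail of $G$ maximizes the integral of $G$, with value $J(q)$. Hence, for $t\ge0$,
$$\mathbb E(u+tG)^+=\max_{0\le q\le1}\{uq+tJ(q)\}.\tag{EC.1}$$
Let $Q$ attain $g$ and be independent of $G$. Put $W_0=J(Q)/g$. Then $\mathbb EW_0^2=1$, and taking $q=Q$ gives
$$\mathbb E(u+tW_0G)^+\ge\beta u+tg .\tag{EC.2}$$
In particular, $H_{\rm nor}\ge g$.

A supporting line to the concave envelope of $J^2$ at $\beta$ gives a number $u_*$ with $J(q)^2\le g^2-2gu_*(q-\beta)$ for all $q$. Therefore
$$u_*q+tJ(q)\le u_*q+\frac{gt^2}2+\frac{J(q)^2}{2g}\le\beta u_*+\frac g2(1+t^2).$$
With (EC.1), this proves (2).

(d) We have $h_\beta(u,x)=h_{1-\beta}(-u,-x)+x$, both laws are symmetric, and $g$ is unchanged when $\beta$ is replaced by $1-\beta$. We may therefore assume $\beta<\frac12$.

Take $u_*=-1/(4f)$, so that $-\beta u_*=f/2$. Every symmetric $Y$ satisfies
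$$\mathbb E(u_*+Y)^+=\tfrac12\mathbb E\big(|Y|-\tfrac1{4f}\big)^+\le\tfrac f2\,\mathbb EY^2.$$
Thus $f$ is a ceiling for the sign law.

Next, $J(q)^2<q/2$ for all $q>0$. For $q<\frac12$ this follows from Cauchy–Schwarz, and otherwise it follows from $J^2\le1/(2\pi)$. Hence $g<f$. Since also $\beta<f$, we can fix $w$ with $\max\{g,\beta\}<w<f$.

For $0<\lambda\le1$, take $W=W_0/\lambda$ with probability $\lambda^2$, and zero otherwise. By (EC.2),
$$H_{\rm nor}(u)\ge\lambda g+(\lambda^2-1)\beta u .$$
For $0<\lambda\le(2\beta)^{-1/2}$, take $W=(2\beta\lambda^2)^{-1/2}$ with probability $2\beta\lambda^2$, and zero otherwise. This gives
$$H_{\rm sign}(u)\ge\lambda f+(\lambda^2-1)\beta u .$$
Let $\mathcal U=\{u:-2\beta u\ge w\}$. On $\mathcal U$, the choice $\lambda=g/w$ gives $H_{\rm nor}\ge g+(w-g)^2/(2w)$. Outside $\mathcal U$, the choice $\lambda=f/w$ gives $H_{\rm sign}\ge f+(f-w)^2/(2w)$. ∎

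### EC.1.3. Proof of Proposition 1

Put $b=\beta\sqrt{1-\eta}$. On the compact convex set $\mathcal E=\{m:mm^\top\preceq\Sigma\}$, define
$$U(\Sigma)=\max_{m\in\mathcal E}\sum_i\Big(bm_i+s\sqrt{1-m_i^2}\Big).$$
For $m\in\mathcal E$, write $a=\sqrt{(1-\eta)/\eta}\;m$.

**Step 1: Upper bound on the cost.** Let $(\xi,A)$ be feasible in (1). Define $m$ by $a=\mathbb E[\xi\mid A]$, with $m=0$ if $\eta=1$. The law of total covariance gives $\Sigma\succeq mm^\top+\eta\,\mathrm{Cov}(\xi\mid A)$. Using $x^+=(x+|x|)/2$,
$$\mathbb E[h(u_i,\xi_i)\mid A]\le\tfrac12\Big(u_i+a_i+\sqrt{(u_i+a_i)^2+(1-m_i^2)/\eta}\Big)-\beta u_i .$$
The right side is convex in $u_i$. It is concave in $m_i$, because the radicand is a quadratic in $m_i$ with leading coefficient $-1$. Its infimum over $u_i$ is $\big(bm_i+s\sqrt{1-m_i^2}\big)/\sqrt\eta$. Since $\mathcal E$ is compact, the minimax theorem gives $\sqrt\eta\,C(\Sigma)\le U(\Sigma)$.

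For an identity matrix of order $n_r$, we have $U\le sn_r+b\sqrt{n_r}$. Summing over clusters and using Lemma 1(a) proves (b).

**Step 2: Lower bound on the cost.** Fix $m\in\mathcal E$. Take $A$, $W_0$ and $Z\sim\mathcal N(0,\Sigma-mm^\top)$ independent, and set
$$\xi=\frac{1_A-\eta}{\sqrt{\eta(1-\eta)}}\,m+\frac{1_AW_0Z}{\sqrt\eta}.$$
If $\eta=1$, take $m=0$ and omit the first term. This vector is feasible in (1), and (EC.2) gives
$$\sqrt\eta\,C(\Sigma)\ge\sum_i\Big(bm_i+g\sqrt{1-m_i^2}\Big).$$
The choice $m=0$ proves (a). A maximizer in $U$ satisfies $b\sum_im_i\ge0$ by symmetry. Using that maximizer gives $U(\Sigma)\le\rho\sqrt\eta\,C(\Sigma)$.

**Step 3: Random partitions.** Let $L=k^{1/4}$. For $|x|\le1$,
$$\min_{|t|\le L}\big\{tx+\sqrt{s^2+t^2}\big\}\le s\sqrt{1-x^2}+\frac1{8L}.$$
Indeed, the unrestricted infimum is $s\sqrt{1-x^2}$. Every value with $|t|>L$ is at least $L(1-|x|)$, while one endpoint gives at most $L(1-|x|)+s^2/(2L)$.

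Since $\max_{m\in\mathcal E}\lambda^\top m=\sqrt{\lambda^\top\Sigma\lambda}$, the minimax theorem yields a vector $\lambda$ with $|\lambda_i-b|\le L$ and
$$\sqrt{\lambda^\top\Sigma\lambda}+\sum_i\sqrt{s^2+(\lambda_i-b)^2}\le U(\Sigma)+\frac n{8L}.$$
For each cluster, Cauchy–Schwarz gives
$$U(\Sigma^r)\le\sqrt{(\lambda^r)^\top\Sigma^r\lambda^r}+\sum_{i\text{ in cluster }r}\sqrt{s^2+(\lambda_i-b)^2}.$$
Hence $\sqrt\eta\,C^c(\Sigma)\le U(\Sigma)+n/(8L)+Y$, where
$$Y=\sum_r\sqrt{(\lambda^r)^\top\Sigma^r\lambda^r}-\sqrt{\lambda^\top\Sigma\lambda}.$$
The triangle inequality shows that $Y\ge0$.

Two distinct items share a cluster with a common probability $q\le1/R$. Thus
$$\mathbb E\sum_r(\lambda^r)^\top\Sigma^r\lambda^r=q\lambda^\top\Sigma\lambda+(1-q)\|\lambda\|^2 .$$
By Cauchy–Schwarz and $R\le2n/k$,
$$\mathbb EY\le\sqrt R\,\|\lambda\|\le(L+1)n\sqrt{2/k}.$$
Step 2 and $2\sqrt2+\frac18<3$ now give (c). ∎

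### EC.1.4. Proof of Proposition 2

By Lemma 1(a), it suffices to treat one cluster, of size $n$. Let $e=\hat\mu-\mu$, and let $\tilde\Sigma=\hat\Sigma+ee^\top$ be the empirical second moment about $\mu$. All centered observations lie in the range of $\Sigma$ almost surely, so we work on that range.

Let $(\lambda_i,p_i)$ and $(\tilde\lambda_j,\tilde p_j)$ be the eigenpairs of $\Sigma$ and $\tilde\Sigma$. Then
$$\begin{aligned}\|\tilde\Sigma^{1/2}-\Sigma^{1/2}\|_F^2&=\sum_{i,j}(p_i^\top\tilde p_j)^2\big(\lambda_i^{1/2}-\tilde\lambda_j^{1/2}\big)^2\\&\le\sum_{i,j}(p_i^\top\tilde p_j)^2\frac{(\lambda_i-\tilde\lambda_j)^2}{\lambda_i}=\|\Sigma^{-1/2}(\tilde\Sigma-\Sigma)\|_F^2 .\end{aligned}$$
The expectation of the last quantity is at most $N^{-1}\mathbb E[\|\xi\|^2\,\xi^\top\Sigma^{-1}\xi]$. This is at most $n^2/N$ for bounded demand, and at most $n(n+2)/N\le3n^2/N$ for normal demand.

Operator monotonicity of the square root gives
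$$\|\tilde\Sigma^{1/2}-\hat\Sigma^{1/2}\|_F^2\le\operatorname{tr}(\tilde\Sigma-\hat\Sigma)=\|e\|^2,$$
and $\mathbb E\|e\|^2\le n/N$. Apply Lemma 1(c) to $\Sigma^{1/2}Z$ and $\hat\Sigma^{1/2}Z$, with $Z$ standard normal. We obtain
$$\mathbb E\sup_u|C(u,\hat\Sigma)-C(u,\Sigma)|\le(\sqrt3+1)\,n\sqrt{n/(\eta N)}.$$
An independent coupling bounds the same expectation by $n\sqrt{2/\eta}$. Finally, replacing $\mu$ by $\hat\mu$ changes $\varphi$ by at most $\|e\|_1$, whose expectation is at most $n/\sqrt N$. Adding the bounds proves the proposition. ∎

### EC.1.5. Proof of Proposition 3

We use two lemmas, which are proved in the next two subsections.

**Lemma EC.1.** *Any two standardized laws can be approximated arbitrarily well in $\mathcal W_2$ by two compactly supported standardized laws whose first nine moments agree.*

**Step 1: Construction.** Fix a small $\delta\in(0,\frac14)$. Apply Lemma EC.1 with accuracy $\delta$, and rescale by $\sqrt{1-2\delta}$. This gives laws $\nu_0',\nu_1'$ on some interval $[-T,T]$, with $T\ge1$. They have mean zero, variance $1-2\delta$ and the same first nine moments, and $\mathcal W_2(\nu_j,\nu_j')\le3\delta$.

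Let $D=\lceil\delta^2n\rceil$. For $V\in\mathbb R^{n\times D}$, let $V^r$ consist of the rows in cluster $r$, and put $B_r=I-V^r(V^r)^\top/D$. If every $B_r\succ0$, define
$$\Sigma(V)=VV^\top/D+\operatorname{diag}(B_1,\dots,B_R).\tag{EC.3}$$
Otherwise, set $\Sigma(V)=I$. In both cases $\Sigma(V)\in\mathcal S$. Call $V$ *regular* if every $B_r\succeq\delta I$.

We use the following case of Vershynin (2018, Theorem 4.6.1). Suppose an $m\times k$ matrix has independent centered entries, bounded by $T$ and of variance $1-2\delta$. Then, with probability at least $1-2e^{-t^2}$, its norm is at most
$$\sqrt{(1-2\delta)m}+K_T(\sqrt k+t),$$
where $K_T$ depends only on $T$.

Choose $\gamma>0$ so small that
$$2K_T\sqrt\gamma\le\delta\big(\sqrt{1-\delta}-\sqrt{1-2\delta}\big),\qquad \gamma T^4/\delta^6\le10^{-3}.\tag{EC.4}$$
Apply the norm bound to each $(V^r)^\top$, with $t=\sqrt{\gamma n}$. Any $V$ with independent entries, each of law $\nu_0'$ or $\nu_1'$, is then regular with probability at least $1-2ne^{-\gamma n}$. The same bound applied to $V$ gives $\|V\|^2=O(n)$ with probability tending to one. On these events, the eigenvalues of $\Sigma(V)$ lie in a fixed interval $[1/K,K]$.

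**Lemma EC.2.** *Draw $V$ with independent $\nu_j'$ entries, and then draw $N\le\gamma n$ observations from $\mathcal N(0,\Sigma(V))$. The laws of the observations for $j=0$ and $j=1$ are within $O(n^{-1/2})$ in total variation, uniformly over the partitions considered.*

**Step 2: A likely event.** Let $V$ have independent $\nu_j'$ entries and rows $v_i^\top$. Let $\hat\nu_i$ be the empirical law of row $i$. Define
$$E_1=\frac1n\sum_i\mathcal W_1(\hat\nu_i,\nu_j),\qquad E_3=1-\frac{\|V\|_F^2}{nD},$$
$$E_2=\sup_{u^2+\|\theta\|^2\le1}\Big|\frac1n\sum_i(u+v_i^\top\theta)^+-\mathbb E(u+v_1^\top\theta)^+\Big| .$$
By the law of large numbers, $\mathbb EE_1\le3\delta+o(1)$, and $E_3\to2\delta$ in probability.

Symmetrization and the contraction inequality for the 1-Lipschitz map $x\mapsto x^+$ each cost a factor of two (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12). With independent uniform signs $\epsilon_i$, they give
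$$\mathbb EE_2\le4\,\mathbb E\Big\|\frac1n\sum_i\epsilon_i(1,v_i)\Big\|\le4\sqrt{(D+1)/n}=4\delta+o(1).$$
For large $n$, Markov's inequality gives an event of probability at least $1-8\sqrt\delta$ on which the conclusions of Step 1 hold, $E_1,E_2\le\sqrt\delta$, and $E_3\le3\delta$.

Let prior $j$ be the law of $\Sigma(V)$ conditioned on this event. By Lemma EC.2, the total variation distance in (a) is at most $16\sqrt\delta+o(1)$.

**Step 3: Lower bound on the cost.** Fix $V$ in this event. Take independently an event $A$ of probability $\eta$, a variable $W\ge0$ with $\mathbb EW^2\le1$, and a uniformly chosen column $v$ of $V$. Put $\zeta=1_AWv/\sqrt\eta$. Then
$$\mathrm{Cov}(\zeta)\preceq VV^\top/D\preceq\Sigma(V),\qquad |\mathbb E\zeta_i|\le\mathcal W_1(\hat\nu_i,\nu_j).$$
Use $\zeta-\mathbb E\zeta$ in (1) and apply Lemma 1(b). The function $h$ is homogeneous and is 1-Lipschitz in its second argument. Hence, for $X\sim\nu_j$,
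$$\sqrt\eta\,C(u,\Sigma(V))\ge\sum_i\mathbb E\,h(\sqrt\eta\,u_i,WX)-2nE_1\ge n\,\mathbb E\,h(\sqrt\eta\,\bar u,WX)-2n\sqrt\delta .$$
The last step is Jensen's inequality. Taking the supremum over $W$ gives (b) with error $2\sqrt\delta$.

**Step 4: Upper bound on the cost.** Let $(u_*,\kappa_j)$ satisfy (2), and take $u=u_*\mathbf 1/\sqrt\eta$. The second term of (EC.3) has trace $nE_3$. By Lemma 1(c), removing it changes $\sqrt\eta\,C(u,\cdot)$ by at most $n\sqrt{3\delta}$.

Let $(\xi,A)$ be feasible for $VV^\top/D$. Put $\theta=\sqrt\eta\,V^+\xi$, where $V^+$ is the pseudoinverse. Then $\sqrt\eta\,\xi=V\theta$ and $\mathbb E\|\theta\|^2\le\eta$, so $\mathbb E[\|\theta\|^2\mid A]\le1$.

Couple $\nu_j'$ with $\nu_j$ optimally, and independently in each coordinate. For fixed $\theta$, the two linear combinations differ by at most $3\delta\|\theta\|$ in $L^2$. Thus, for every $\theta$,
$$\frac1n\sum_ih(u_*,v_i^\top\theta)\le\frac{\kappa_j}2(1+\|\theta\|^2)+3\delta\|\theta\|+E_2\big(|u_*|+\|\theta\|\big).$$
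Taking expectations conditional on $A$ gives
$$\sqrt\eta\,C(\Sigma(V))/n\le\kappa_j+3\delta+\sqrt\delta\,(|u_*|+1)+\sqrt{3\delta}.$$
Choosing $\delta$ small and then $n_0$ large completes the proof. ∎

### EC.1.6. Proof of Lemma EC.1

After truncating and standardizing, we may assume that both laws have compact support. Let $m_l=\int x^l\,d(\nu_0-\nu_1)$, so that $m_0=m_1=m_2=0$. For large $L$, solve the Vandermonde system
$$\sum_{a=1}^{10}c_a\,a^l=m_l/L^l,\qquad l=0,\dots,9 .$$
The solution satisfies $c_a=O(L^{-3})$. Let $\lambda$ be the signed measure with mass $c_a$ at $aL$. Its positive and negative parts $\lambda^+,\lambda^-$ have the same mass $w=O(L^{-3})$.

The probability laws $(\nu_0+\lambda^-)/(1+w)$ and $(\nu_1+\lambda^+)/(1+w)$ have the same first nine moments. Their squared $\mathcal W_2$ distances from $\nu_0$ and $\nu_1$ are $O(wL^2)=O(1/L)$. Their common mean and variance therefore tend to $0$ and $1$. Standardizing both by the same affine map finishes the proof. ∎

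### EC.1.7. Proof of Lemma EC.2

Discarding observations cannot increase total variation. We may therefore take $N=\lfloor\gamma n\rfloor$ and assume $N\ge16$.

Replace the laws of the $nD\le n^2$ entries of $V$ one at a time. It suffices to show that each replacement changes the law of the sample by $O(n^{-5/2})$. Let $v$ be the column that contains the replaced entry. Relabel so that this entry is $v_1$ and belongs to cluster 1.

**Step 1: Reduction to one factor.** Define
$$S_r=B_r+v^r(v^r)^\top/D .$$
This matrix depends only on the other columns. Except with exponentially small probability, every $S_r\succeq\delta I$. In that case, put $w_r=S_r^{-1/2}v^r/\sqrt D$. By (EC.4), for every possible $v$,
$$\|w_r\|^2\le T^2n_r/(\delta D)\le1/4 .$$
Hence every $B_r\succ0$, and (EC.3) applies.

Generate the $n\times N$ sample matrix as $VZ^\top/\sqrt D$ plus independent normal noise with column covariance $\operatorname{diag}(B_1,\dots,B_R)$. Here $Z$ is an $N\times D$ standard normal matrix. Let $z$ be the column of $Z$ paired with $v$.

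Condition on the other columns of $V$ and $Z$, and on $\ell=\|z\|^2$. These variables have the same law before and after the replacement, so it suffices to bound the conditional total variation. We may assume $\ell\le2N$, which fails with exponentially small probability.

Subtract the known factors and multiply block $r$ by $S_r^{-1/2}$. Given $(v,z)$, the blocks and columns of the resulting matrix are independent. Column $l$ of block $r$ has law
$$\mathcal N(w_rz_l,\ I-w_rw_r^\top).$$
Let $L_{v,z}$ be the density of this matrix relative to the standard normal law. Let $L_0$ and $L_1$ be its averages over $(v,z)$ before and after the replacement. The conditional total variation is at most $\frac12\|L_0-L_1\|_2$, where the norm is taken under the standard normal law.

**Step 2: An exact inner product.** For a second pair $(v',z')$ with $\|z'\|^2=\ell$, put $\omega=z^\top z'$ and
$$t_r=w_r^\top w_r'=(v^r)^\top S_r^{-1}(v')^r/D .$$
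We claim that
$$\langle L_{v,z},L_{v',z'}\rangle=\prod_rM(t_r),\qquad M(t)=(1-t^2)^{-N/2}\exp\Big(\frac{t\omega-t^2\ell}{1-t^2}\Big).\tag{EC.5}$$
Consider one column of one block. Let $Y$ be standard normal. Given $Y$, draw independently $\zeta\sim\mathcal N(w_r^\top Y,1-\|w_r\|^2)$ and $\zeta'\sim\mathcal N((w_r')^\top Y,1-\|w_r'\|^2)$. By Bayes' rule, the required inner product is the joint density of $(\zeta,\zeta')$ at $(z_l,z_l')$, divided by the product of its marginals. This pair is standard bivariate normal with correlation $t_r$. Multiplying over columns and blocks gives (EC.5).

Since $|\omega|\le\ell\le2N$, every complex $t$ with $|t|\le\frac12$ satisfies
$$|M(t)|\le\exp\big(\omega\operatorname{Re}t+5N|t|^2\big).\tag{EC.6}$$

**Step 3: Cancellation of nine moments.** Let $\Lambda=\nu_0'-\nu_1'$. By (EC.5),
$$\|L_0-L_1\|_2^2=\mathbb E\iint\prod_rM(t_r)\,d\Lambda(v_1)\,d\Lambda(v_1'),$$
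where the expectation covers $z$, $z'$ and the remaining entries of $v$ and $v'$.

Write $t_1=\tau_1+v_1\psi$, where $\psi$ is the first entry of $S_1^{-1}(v')^1/D$. Put $\tau_r=t_r$ for $r\ge2$. Neither $\psi$ nor any $\tau_r$ depends on $v_1$, and $|\tau_r|\le\frac14$. Set $\sigma^2=T^4n/(\delta D)^2$. Then $T|\psi|\le\sigma$, and (EC.4) gives $N\sigma^2\le10^{-3}$.

Expand $M(\tau_1+v_1\psi)$ in powers of $v_1\psi$. The terms of degree at most nine integrate to zero against $d\Lambda(v_1)$. Apply Cauchy's estimate on the disc of radius $N^{-1/2}$ about $\tau_1$. By (EC.6), the remainder is at most
$$2\big(T\sqrt N|\psi|\big)^{10}\exp\big(\omega\tau_1+|\omega|/\sqrt N+10N\tau_1^2+10\big).$$
Using $|\Lambda|\le\nu_0'+\nu_1'$, we obtain
$$\|L_0-L_1\|_2^2\le8e^{10}\,\mathbb E\Big[\big(T\sqrt N|\psi|\big)^{10}e^{\Xi}\Big],\qquad \Xi=\frac{|\omega|}{\sqrt N}+\sum_r\big(\omega\tau_r+10N\tau_r^2\big).\tag{EC.7}$$
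In this expectation, $v_1'$ has law $(\nu_0'+\nu_1')/2$.

**Step 4: The remaining expectation.** Say that $Y$ has *proxy* $a$ if $\mathbb Ee^{\lambda Y}\le e^{a\lambda^2/2}$ for all real $\lambda$. The identity $e^{\kappa y^2}=\mathbb Ee^{\sqrt{2\kappa}\,yG}$ then gives
$$\mathbb Ee^{\lambda Y+\kappa Y^2}\le e^{a\lambda^2}\,\mathbb Ee^{2a\kappa G^2}\le e^{a(\lambda^2+4\kappa)}\qquad\text{if }0\le a\kappa\le\tfrac18 .\tag{EC.8}$$

By Hoeffding's lemma, $T\sqrt N\psi$ has proxy $N\sigma^2/n\le1/n$. Its twentieth moment is therefore $O(n^{-10})$.

Given $v'$ and $\omega$, the variables $\tau_r$ are independent. By Hoeffding's lemma again, they have proxies $\sigma^2n_r/n$. Applying (EC.8) to each gives
$$\mathbb Ee^{2\Xi}\le\mathbb E\exp\big(2|\omega|/\sqrt N+4\sigma^2\omega^2+80N\sigma^2\big).$$
The vectors $z$ and $z'$ are independent and uniform on the sphere of radius $\sqrt\ell$. Hence $\omega$ has proxy $\ell^2/N\le4N$. A second application of (EC.8), with $\lambda=\pm2/\sqrt N$, gives $\mathbb Ee^{2\Xi}\le2e^{17}$.

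Cauchy–Schwarz in (EC.7) now yields $\|L_0-L_1\|_2^2=O(n^{-5})$. Each replacement therefore costs $O(n^{-5/2})$ in total variation, as required. ∎

### EC.1.8. Proof of Theorem 1

Apply Proposition 3 with $\nu_0$ normal, $\kappa_0=g$, and $\nu_1$ standardized Bernoulli$(\beta)$. By Lemma 2, prior 1 has $C(\Sigma)\ge(s-\varepsilon)n/\sqrt\eta$, and prior 0 has $C(\Sigma)\le(g+\varepsilon)n/\sqrt\eta$.

By validity, the event $\{\hat C\ge(s-\varepsilon)n/\sqrt\eta\}$ has probability at least $1-\alpha$ under prior 1. It therefore has probability at least $1-\alpha-\varepsilon$ under prior 0, and hence under some covariance matrix drawn from that prior. ∎

### EC.1.9. Proof of Theorem 2

(a) Let $0<a<\rho$. Choose $\varepsilon<\frac13$ with $a(g+\varepsilon)<s-\varepsilon$. Apply Theorem 1 with singleton clusters and $\alpha=\frac13$. For large $n$, every valid statistic exceeds $aC(\Sigma)$ with probability greater than $\frac13$ on some instance. Thus $\liminf\rho^*\ge\rho$.

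For the upper bound, use the random partition of Proposition 1(c) with $k=\lceil\sqrt N\rceil$, drawn independently of the sample. Set
$$\hat C=C^c(\hat\Sigma)+\varepsilon n/\sqrt\eta,\qquad\varepsilon=N^{-1/16}.$$
Propositions 1 and 2 and Markov's inequality show that
$$C(\Sigma)\le\hat C\le\rho\,C(\Sigma)+3\varepsilon n/\sqrt\eta\le(\rho+3\varepsilon/g)\,C(\Sigma)$$
with probability tending to one, uniformly in $\Sigma$.

(b) Take $\hat C=C(\hat\Sigma)+\varepsilon n/\sqrt\eta$ with $\varepsilon=(n/N)^{1/4}$. Propositions 1(a) and 2 give $C(\Sigma)\le\hat C\le(1+2\varepsilon/g)\,C(\Sigma)$ with probability tending to one, uniformly in $\Sigma$. ∎

### EC.1.10. Proof of Theorem 3

Take $\Delta$ and $\mathcal U$ from Lemma 2(d), and let $\varepsilon=\min\{\Delta/8,1/4\}$. Apply Proposition 3 with $\nu_0$ normal and $\nu_1$ the sign law, using the ceilings $g$ and $f$.

Let $u=\hat y-\mu$, and let $E$ be the event that $\sqrt\eta\,\bar u\in\mathcal U$. Under prior 0, the regret on $E$ is at least $(\Delta-2\varepsilon)n/\sqrt\eta$. Under prior 1, the same bound holds on the complement of $E$. By Proposition 3(a), these two probabilities sum to at least $1-\varepsilon$. The expected regret under the equal mixture of the priors is therefore at least
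$$\tfrac12(1-\varepsilon)(\Delta-2\varepsilon)\,n/\sqrt\eta .$$
This proves the theorem. ∎

### EC.1.11. Proof of Theorem 4

A maximizer of $\hat\varphi^c$ has regret at most $2\sup_y|\hat\varphi^c(y)-\varphi^c(y)|$. Proposition 2 gives the upper bound.

For the lower bound, first consider one cluster of size $n\ge n_0$. Take the two priors from the proof of Theorem 3, constructed for the singleton partition.

**Step 1: Bounded demand.** Let $\xi\sim\mathcal N(0,\Sigma)$, and obtain $\xi'$ by clipping each coordinate to $[-L,L]$. The coordinates of $\xi$ are standard normal. Hence $\xi'$ is centered, and we can choose $L=L(\varepsilon)$ so that $\mathbb E\|\xi-\xi'\|^2\le\varepsilon^2n$. Let $\Sigma'$ be the covariance of $\xi'$. By Lemma 1(c), replacing $\Sigma$ by $\Sigma'$ changes the regret of any order by at most $2\varepsilon n/\sqrt\eta$.

**Step 2: Rare shocks.** Put $q=\min\{1,\gamma n/(4N)\}$. Let $B$ be an independent Bernoulli$(q)$ variable, and define
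$$d=\tfrac12\mathbf 1-\frac{B\,\xi'}{2L}\in[0,1]^n .$$
This demand has mean $\frac12\mathbf 1$ and covariance $\lambda^2\Sigma'$, where $\lambda=\sqrt q/(2L)$.

By Markov's inequality, more than $\gamma n$ of the $N$ observations have $B=1$ with probability at most $\frac14$. Otherwise, the sample can be simulated from at most $\gamma n$ normal observations. The two sample laws are therefore within $\varepsilon+\frac14\le\frac12$ in total variation.

By Lemma 1(b), the regret of $u$ for $\lambda^2\Sigma'$ is $\lambda$ times the regret of $u/\lambda$ for $\Sigma'$. Apply the argument of Theorem 3 to $u/\lambda$. The expected regret under the equal mixture of the priors is at least
$$\frac{\lambda(\Delta-4\varepsilon)\,n}{4\sqrt\eta}\ \ge\ \frac{cn}{\sqrt\eta}\min\Big\{1,\sqrt{n/N}\Big\},$$
where $c>0$ depends only on $\beta$.

**Step 3: Several clusters.** Use this construction independently in each cluster. By Lemma 1(a), the regret in the split model is the sum of the cluster regrets. For a given cluster, the observations from the others act only as independent randomization. The bounds from Step 2 therefore add up to $c\,\mathcal R$. ∎
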